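# Generic existence of shadow prices in optimal investment under illiquidity

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dual of an optimal investment problem may have no countably additive solution, and under transaction costs there may be no shadow price. We show that an Inada condition at the solvency boundary makes both failures exceptional in the sense of Baire category. We consider discrete-time markets with bounded convex trading costs and convex portfolio constraints, with or without a numeraire, under standard conditions that exclude a duality gap. Given the Inada condition, dual solutions and shadow prices exist for generic strictly feasible bounded liabilities. For a fixed such liability and a utility on the half-line, they exist for generic beliefs and discount factors. For terminal utilities bounded from above, we determine exactly which ones give shadow prices densely, generically or always in bounded bid-ask markets. The existence results extend to locally bounded càdlàg prices in continuous time, for smooth utilities with asymptotic elasticity below one, provided that the superhedging theorem holds and the dual is feasible.

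**Key words:** Optimal investment, illiquidity, shadow prices, dual attainment, Baire category

## 1 Introduction

Convex duality describes an optimal investment only when the dual problem has a solution. That solution gives the marginal prices of claims. Under transaction costs it also gives a *shadow price*, a frictionless price within the bid-ask spread at which the agent can do no better than in the original market. Pennanen [17] derived a dual representation of the optimum value for markets with convex trading costs, portfolio constraints and no numeraire. He observed that attainment in this representation yields a shadow price, and that attainment can fail.

The failure is familiar throughout utility maximization. In liquid markets it led to the supermartingale deflators of Kramkov and Schachermayer [16] and the finitely additive measures of Cvitanić, Schachermayer and Wang [4]. It also lies behind the nonuniqueness of marginal prices in [11]. Markets without shadow prices were constructed in discrete time in [1, 5, 21] and in continuous time in [7, 9]. The known existence theorems restrict the model. They require a finite probability space [15], a ban on short positions [1], a utility that is finite on the whole line [8], continuous prices with a crossing property [6], or integrability and recourse conditions [18, 19].

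This paper asks how large the set of counterexamples is. Following [17], we regard the agent's liability as a parameter. We prove that an Inada condition at the solvency boundary makes the dual problem solvable for a dense $G_\delta$ set of strictly feasible bounded liabilities (Theorem 7). For utilities on the half-line, the same holds when the liability is fixed and the beliefs and discount factors vary (Theorem 9). These two theorems use nothing about the market beyond convexity and dual feasibility. They give shadow prices in the model of [17] with bounded costs (Theorem 10) and, under a superhedging theorem, for locally bounded prices in continuous time (Theorem 14). The Inada condition is also necessary (Theorem 12). We call a property *generic* if it holds on a dense $G_\delta$ set. Such a statement does not decide whether one given model has a shadow price.

Attainment for a merely dense set of liabilities follows from the theorem of Brøndsted and Rockafellar [3]. The usual route from density to genericity is Stegall's variational principle [23], but it needs the Radon–Nikodym property, which $L^1$ lacks in general. Here the Inada condition takes its place. The closest financial results known to us are density theorems. Kabanov, Kardaras and Song [14] showed that, in a liquid market, an arbitrarily small change of measure turns the reciprocal of the numeraire portfolio into a local martingale deflator. Jacka and Berkaoui [12] showed that, up to randomization, properly maximal claims are dense among maximal claims under proportional costs. We know of no earlier genericity theorem for dual solutions or shadow prices in optimal investment.

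## 2 Optimal investment

We use the model of [17]. Let $(\Omega,\mathcal F,(\mathcal F_t)_{t=0}^T,P)$ be a filtered probability space with $\mathcal F_0$ trivial, and write $E_t$ for the conditional expectation given $\mathcal F_t$. There is a finite set $J$ of assets. The data at time $t$ are $\mathcal F_t$-measurable and consist of

- a cost $S_t$, a convex normal integrand on $\mathbb R^J$ with $S_t(0)=0$;
- a constraint $D_t\subseteq\mathbb R^J$, a closed convex random set containing $0$;
- a disutility $v_t$, a nondecreasing convex normal integrand on $\mathbb R$ with $v_t(0)=0$.

Let $\mathcal N_D$ be the set of adapted processes $x$ with $x_t\in D_t$ for $t<T$ and $x_T=0$. Put $x_{-1}=0$ and $\Delta x_t=x_t-x_{t-1}$. An agent who must pay the adapted sequence $c$ faces the problem
$$\text{minimize}\quad \sum_{t=0}^T Ev_t(S_t(\Delta x_t)+c_t)\quad\text{over}\quad x\in\mathcal N_D,\tag{ALM}$$
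where an expectation is $+\infty$ if the positive part is not integrable. Denote the optimum value by $\varphi(c)$. Let $\mathcal C$ be the set of adapted $c$ such that $S_t(\Delta x_t)+c_t\le0$ for some $x\in\mathcal N_D$ and all $t$.

With $S_t^\infty$ the recession function of $S_t$ and $D_t^\infty$ the recession cone of $D_t$, our assumptions are the following.

**(A1)** $S_t(x)\in L^\infty$ for all $t$ and $x\in\mathbb R^J$.

**(A2)** The set $\{x\in\mathcal N_{D^\infty}\mid S^\infty_t(\Delta x_t)\le0\ \forall t\}$ is linear.

**(A3)** Each $v_t$ is nonconstant and has an integrable lower bound.

Conditions (A2) and (A3) are those of [17, Theorem 2]. Unbounded costs are discussed in Remark 11.

Let $\mathcal M^\infty$ and $\mathcal M^1$ be the spaces of bounded and of integrable adapted sequences, paired by $\langle c,y\rangle=E\sum_tc_ty_t$. We take liabilities in $\mathcal M^\infty$ and dual variables in $\mathcal M^1$. This reverses the pairing of [17], because marginal disutilities are rarely bounded. Put
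$$\sigma(y)=\sup\{\langle c,y\rangle\mid c\in\mathcal C\cap\mathcal M^\infty\}.$$
With $^*$ denoting the convex conjugate, the dual problem is
$$\text{maximize}\quad \langle c,y\rangle-\sigma(y)-E\sum_{t=0}^Tv_t^*(y_t)\quad\text{over}\quad y\in\mathcal M^1.\tag{D}$$

The next result is known. It is the version for this pairing of [17, Theorems 2 and 4, Lemma 6], and it is contained in [18, Corollaries 2 and 3, Theorem 5]. Here $\sigma_{D_t}$ is the support function of $D_t$.

**Theorem 1** *Assume (A1). If $\sigma(y)<\infty$, then $y\ge0$ and there is an integrable adapted $\mathbb R^J$-valued process $z$ such that*
$$\sigma(y)=E\sum_{t=0}^T(y_tS_t)^*(z_t)+E\sum_{t=0}^{T-1}\sigma_{D_t}(E_t\Delta z_{t+1}).\tag{1}$$
*If (A2) and (A3) hold too, then for every $c\in\mathcal M^\infty$ the infimum in (ALM) is attained and equals the supremum in (D).*

An adapted process $s$ with $S_t^*(s_t)<\infty$ is a *shadow price* for $c$ if $\varphi(c)$ is unchanged when each $S_t$ is replaced by its affine minorant $x\mapsto s_t\cdot x-S_t^*(s_t)$. In a bid-ask market, $S_t^*$ is the indicator function of the spread, and we recover the definition in [17, Remark 7]. The following lemma is the argument of that remark in our setting.

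**Lemma 2** *Assume (A1). If (D) has a solution whose value is finite and equal to $\varphi(c)$, then $c$ has a shadow price.*

**Proof.** Let $y$ be the solution and take $z$ from (1). All terms in (1) are nonnegative and hence integrable. Put $s_t=z_t/y_t$ on $\{y_t>0\}$. On $\{y_t=0\}$ we have $z_t=0$, and there we let $s_t$ be a measurable selection of $\partial S_t(0)$. Then $z_t=y_ts_t$ and $(y_tS_t)^*(z_t)=y_tS_t^*(s_t)$.

Let $x\in\mathcal N_D$ and $d_t=s_t\cdot\Delta x_t-S_t^*(s_t)+c_t$, and suppose that each $v_t(d_t)^+$ is integrable. Fenchel's inequality and summation by parts give
$$\sum_tv_t(d_t)\ge R-\sum_{t<T}x_t\cdot(z_{t+1}-E_tz_{t+1}),$$
where
$$R=\sum_t[c_ty_t-v_t^*(y_t)-y_tS_t^*(s_t)]-\sum_{t<T}\sigma_{D_t}(E_t\Delta z_{t+1})$$
is integrable with $ER=\varphi(c)$. The sum subtracted from $R$ is the terminal value of a martingale transform, and the inequality shows that its negative part is integrable. By [13, Theorems 1 and 2] it has mean zero. Thus the optimum value under the affine costs is at least $\varphi(c)$. It is at most $\varphi(c)$ because these costs do not exceed $S$. □

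**Example 3 (Terminal utility with a numeraire)** Suppose that $S_t(x)=x^0+\tilde S_t(\tilde x)$ and $D_t=\mathbb R\times\tilde D_t$, and that $v_t$ is the indicator function of $\mathbb R_-$ for $t<T$. Bounded payments can then be moved freely to time $T$, so $\sigma(y)<\infty$ forces $y_t=E_ty_T$. Both problems depend on $c$ only through $\sum_tc_t$. In this case we regard a liability as an element of $L^\infty(\mathcal F_T)$ paid at time $T$, and a dual variable as an element $y_T$ of $L^1(\mathcal F_T)$.

## 3 Dual solutions

This section concerns the dual problem alone, and time plays no role. Let $(\Xi,\mathcal A,\nu)$ be a finite measure space. Integrals are taken with respect to $\nu$, and $\langle c,y\rangle=\int cy$. Let $\sigma:L^1\to[0,\infty]$ be sublinear and lower semicontinuous with $\sigma(0)=0$. Let $v$ be a nondecreasing convex normal integrand on $\mathbb R\times\Xi$ with $v(0)=0$. Define
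$$F(y)=\sigma(y)+\int v^*(y),\qquad \psi(c)=\sup_{y\in L^1}\{\langle c,y\rangle-F(y)\}\quad(c\in L^\infty).$$
Problem (D) has this form, with $\Xi=\Omega\times\{0,\dots,T\}$ and $\mathcal A$ generated by the adapted processes. In Example 3 we take $\Xi=\Omega$.

Since $v^*\ge0$, Fatou's lemma shows that the convex function $F$ is lower semicontinuous. Its domain lies in $L^1_+$, and we assume that it is nonempty. The function $\psi$ is then convex, nondecreasing and lower semicontinuous. It is therefore locally Lipschitz on
$$\mathcal O=\operatorname{int}\operatorname{dom}\psi,$$
the set of *strictly feasible* liabilities. All topological notions in $L^\infty$ refer to the norm.

For $c\in\mathcal O$, let
$$\Gamma_c(y)=\psi(c)+F(y)-\langle c,y\rangle\ge0 .$$
A *dual solution* is a zero of $\Gamma_c$, and a sequence is *maximizing* for $c$ if $\Gamma_c(y_n)\to0$. For every $u\in L^\infty$,
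$$\langle u,y\rangle\le\psi(c+u)-\psi(c)+\Gamma_c(y).\tag{2}$$
Taking for $u$ a small positive constant, we obtain the following fact:
$$c_n\to c\in\mathcal O,\ \ \Gamma_{c_n}(y_n)\to0\quad\Longrightarrow\quad(y_n)\text{ is bounded in }L^1\text{ and maximizing for }c.\tag{3}$$

We call $c\in\mathcal O$ *regular* if all its maximizing sequences are uniformly integrable. A regular liability has a dual solution, by the Dunford–Pettis theorem and the weak lower semicontinuity of $F$. The failure of regularity is measured by
$$\kappa(c)=\inf_{t>0,\ \eta>0}\ \sup_{\nu(A)\le\eta}\frac{\psi(c+t1_A)-\psi(c)}{t},$$
the marginal cost of a payment on an event of vanishing probability.

**Lemma 4** *The function $\kappa:\mathcal O\to[0,\infty)$ is upper semicontinuous. For each $c\in\mathcal O$ there are a maximizing sequence $(y_n)$ and sets $A_n$ with $\nu(A_n)\to0$ and*
$$\liminf_n\int_{A_n}y_n\ge\kappa(c).$$
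*Moreover, $c$ is regular if and only if $\kappa(c)=0$.*

**Proof.** The difference quotient is nondecreasing in $t$, so only small $t$ matter. For such $t$, the supremum over $A$ is continuous near $c$, because $\psi$ is locally Lipschitz. This gives upper semicontinuity.

For large $n$, take $t=\eta=1/n$ and choose $A_n$ whose quotient is at least $\kappa(c)-1/n$. Put $c_n=c+1_{A_n}/n$ and choose $y_n$ with $\Gamma_{c_n}(y_n)\le n^{-2}$. The sequence is maximizing by (3). Inequality (2) at $c_n$, with $u=c-c_n$, gives $\int_{A_n}y_n\ge\kappa(c)-2/n$. In particular, regularity implies $\kappa(c)=0$.

Conversely, let $\kappa(c)=0$ and $\delta>0$. By (2), there are $t,\eta>0$ such that $\int_Ay\le\delta+\Gamma_c(y)/t$ whenever $\nu(A)\le\eta$. Together with (3), this shows that maximizing sequences are uniformly integrable. □

The next lemma is a one-sided form of the Brøndsted–Rockafellar theorem [3], proved by successive perturbations as in Borwein and Preiss [2]. It also locates the perturbation, which will matter in Theorem 9.

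**Lemma 5** *Let $G$ be a proper lower semicontinuous convex function on $L^1$ that is bounded below and has $\operatorname{dom}G\subseteq L^1_+$. Let $\varepsilon>0$ and $u\in L^1$. There are $q\in L^\infty$ and a minimizer $\bar y$ of $G+\langle q,\cdot\rangle$ such that*
$$0\le q\le\varepsilon,\qquad q=0\ \text{ on }\{\bar y<u\},\qquad G(\bar y)\le\inf G+\varepsilon .$$

**Proof.** Put $G_1=G$. Given $G_n$, let $a_n=\inf G_n$, choose $y_n$ with $G_n(y_n)\le a_n+\varepsilon4^{-n}$, and set
$$u_n=\max\{u,y_n\},\qquad G_{n+1}(y)=G_n(y)+\varepsilon2^{-n}\int(y-u_n)^+.$$
Since $G_{n+1}(y_n)=G_n(y_n)$, we have $a_n\le a_{n+1}\le a_n+\varepsilon4^{-n}$. Thus $a=\lim a_n$ satisfies $a\le a_n+\frac43\varepsilon4^{-n}$. For $k>n$,
$$a_n+\varepsilon2^{-n}\int(y_k-u_n)^+\le G_{n+1}(y_k)\le G_k(y_k)\le a_n+2\varepsilon4^{-n}.$$
Hence $\int(y_k-u_n)^+\le2^{1-n}$, and the nonnegative sequence $(y_k)$ is uniformly integrable.

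Let $\bar y$ be the weak limit of a subsequence. Then $G_n(\bar y)\le a$ for every $n$. In particular, $G(\bar y)\le\inf G+\varepsilon$, and $\bar y$ minimizes
$$\sup_nG_n(y)=G(y)+\int\beta(y),\qquad\text{where}\quad\beta(r)=\varepsilon\sum_n2^{-n}(r-u_n)^+ .$$
The last integral is convex and Lipschitz on $L^1$. The subdifferential rules for sums and for integral functionals [20] give $q\in L^\infty$ with $-q\in\partial G(\bar y)$ and $q\in\partial\beta(\bar y)$ almost everywhere. Finally, $\partial\beta(r)\subseteq[0,\varepsilon]$, and $\partial\beta(r)=\{0\}$ for $r<u$. □

We say that $v$ is *steep* if, for almost every $\xi$, either $v(\cdot,\xi)$ is finite on $\mathbb R$ or its slope tends to $+\infty$ at the right end of its domain. For a utility $U$ on the half-line this is the Inada condition $U'(0)=\infty$. No smoothness and no uniformity in $\xi$ is required.

Steepness means that no subdifferential $\partial v(d)$ contains a half-line. Equivalently, $v^*$ is not finite and affine on any half-line $[a,\infty)$.

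Given a dual solution $\bar y$, define pointwise
$$B(r)=v^*(r)-v^*(\bar y)-(v^*)'(\bar y;r-\bar y)\in[0,\infty],$$
where the last term is the directional derivative, and $B(r)=\infty$ when $v^*(r)=\infty$. The function $B$ vanishes at $\bar y$ and is convex on each side of $\bar y$. It vanishes at $r\ne\bar y$ only if $v^*$ is affine between $\bar y$ and $r$.

**Lemma 6** *If $\bar y$ is a dual solution for $c\in\mathcal O$, then $\int B(y)\le\Gamma_c(y)$ for all $y\in L^1$.*

**Proof.** Let $F(y)<\infty$, $\theta\in(0,1)$ and $y_\theta=\bar y+\theta(y-\bar y)$. Put
$$B_\theta=v^*(y)-v^*(\bar y)-\frac{v^*(y_\theta)-v^*(\bar y)}{\theta}\ge0.$$
By convexity of $\sigma$, we have $0\le\Gamma_c(y_\theta)\le\theta\Gamma_c(y)-\theta\int B_\theta$. As $\theta\downarrow0$, $B_\theta$ increases to $B(y)$, and monotone convergence applies. □

**Theorem 7 (Generic liabilities)**

*(a) Dual solutions exist for a dense set of liabilities in $\mathcal O$.*

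*(b) If $v$ is steep, the regular liabilities form a dense $G_\delta$ subset of $\mathcal O$.*

*(c) Suppose that $v$ is steep and differentiable in the interior of its domain, and let $c$ be regular. Then the dual solution $\bar y$ is unique, every maximizing sequence converges to it in $L^1$, and $\psi$ is Fréchet differentiable at $c$ with derivative $\bar y$.*

**Proof.** (a) Lemma 5, applied to $G=F-\langle c,\cdot\rangle$, gives a dual solution for $c-q$ with $\|q\|_\infty\le\varepsilon$.

(b) By Lemma 4 and Baire's theorem, it suffices to show that the open set $\{\kappa<\delta\}$ is dense for every $\delta>0$. By (a), it is enough to approximate a liability $\bar c\in\mathcal O$ that has a dual solution $\bar y$.

By steepness, $B$ does not vanish identically on $[\bar y,\infty)$. Being convex there, it tends to infinity. The sets $\Xi_n=\{B(\bar y+n)\ge1\}$ therefore increase to $\Xi$ up to a null set. On $\Xi_n$, convexity gives $B(r)\ge(r-\bar y)/n$ for $r\ge\bar y+n$, and hence
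$$r\le\bar y+n+nB(r)\qquad\text{for all }r\in\mathbb R.\tag{4}$$
Fix $n$ so large that $N=\Xi\setminus\Xi_n$ satisfies $\int_N\bar y<\delta$. For $0<t\le1/n$, put
$$c=\bar c-t1_N .$$
Then $c\in\mathcal O$, since $\psi$ is nondecreasing. We claim that $\kappa(c)<\delta$.

Testing $\psi(c)$ with $\bar y$ gives $\psi(\bar c)-\psi(c)\le t\int_N\bar y$. For every $y\in\operatorname{dom}F$, therefore,
$$\Gamma_{\bar c}(y)+t\int_Ny=\psi(\bar c)-\psi(c)+\Gamma_c(y)\le t\int_N\bar y+\Gamma_c(y).$$
Let $A\in\mathcal A$. Using (4) on $A\setminus N$, then Lemma 6, and then $n\le1/t$, we get
$$\int_Ay\le\int_A(\bar y+n)+n\Gamma_{\bar c}(y)+\int_Ny\le\int_A(\bar y+n)+\int_N\bar y+\frac{\Gamma_c(y)}t .$$
Inserting the sequence and the sets of Lemma 4 gives $\kappa(c)\le\int_N\bar y<\delta$. Since $t$ can be arbitrarily small, (b) follows.

(c) Now $v^*$ is strictly convex on its domain, so $B$ vanishes only at $\bar y$. By Lemma 6, every maximizing sequence converges to $\bar y$ in measure, and by regularity it converges in $L^1$. This also proves uniqueness.

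Let $u_n\to0$ with $u_n\ne0$, and choose $y_n$ with $\Gamma_{c+u_n}(y_n)\le\|u_n\|_\infty^2$. By (3), $y_n\to\bar y$ in $L^1$. By (2),
$$0\le\psi(c+u_n)-\psi(c)-\langle u_n,\bar y\rangle\le\langle u_n,y_n-\bar y\rangle+\|u_n\|_\infty^2=o(\|u_n\|_\infty).\qquad\square$$

Shadow prices can fail to exist for an agent who holds only initial capital. To cover such agents, we now fix the liability and replace $v$ by $wv$ for a positive weight $w$. In Example 3, a normalized weight is the density of the agent's beliefs. With several dates, it is the product of a density process and a discount factor.

For the rest of this section, $v$ is deterministic and steep, with $b=\sup\operatorname{dom}v<\infty$. Put
$$U(g)=-v(b-g)\quad(g>0),\qquad V(w,y)=\sup_{g>0}\{wU(g)-gy\}\quad(w,y\ge0),$$
and let $U'$ denote the left derivative. Then $(wv)^*(y)=by+V(w,y)$ for $w>0$ and $y\geq 0$. We write $F_w$, $\psi_w$, $\mathcal O_w$ and $\kappa_w$ for the objects associated with $wv$. Thus, for $y\geq 0$,
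$$F_w(y)-\langle c,y\rangle=\sigma(y)+\int[(b-c)y+V(w,y)].\tag{5}$$
Let $\mathcal W$ be the set of strictly positive $w\in L^1$ for which $F_w$ is proper. We topologize it by
$$\|h\|_{\mathcal W}=\inf_{y\in L^1_+}\Big\{\sigma(y)+\int\big[|h|+y+V(|h|,y)^+\big]\Big\}.$$
If $v$ is bounded below, the choice $y=0$ shows that this is equivalent to the $L^1$-norm. In that case $\mathcal W$ consists of all strictly positive integrable functions.

**Lemma 8** *The space $\mathcal W$ is completely metrizable. For $w,w'\in\mathcal W$, $c\in L^\infty$ and $\eta>0$,*
$$\psi_{w'}(c)\ge\psi_w(c-\eta)-K\|w'-w\|_{\mathcal W},\qquad K=1+\|b-c\|_\infty+\eta+U(\eta)^-.\tag{6}$$

**Proof.** The function $V(w,y)^+=\sup_{g>0}\{wU(g)^+-gy\}$ is nondecreasing in $w$, positively homogeneous and countably subadditive. The function $\sigma$ is countably subadditive along series that converge in $L^1$. Hence $\|\cdot\|_{\mathcal W}$ is homogeneous and countably subadditive, and it dominates the $L^1$-norm. The functions of finite norm thus form a Banach space, and $\mathcal W$ is the set of its strictly positive elements. This is a $G_\delta$ subset of the closed positive cone, because each set $\{w\ge0\mid\nu(w=0)<1/n\}$ is relatively open.

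Put $h=w'-w$. For $g>0$,
$$w'U(g)\le w'U(g+\eta)\le wU(g+\eta)+|h|U(g+\eta)^++|h|U(\eta)^-.$$
Therefore, for $y,y'\ge0$,
$$V(w',y+y')\le V(w,y)+V(|h|,y')^++\eta(y+y')+|h|U(\eta)^-.$$
Insert this in (5), use the subadditivity of $\sigma$, and minimize over $y$ and $y'$ to get (6). □

**Theorem 9 (Generic beliefs)** *Let $v$ be deterministic and steep with $b<\infty$. Let $c\in L^\infty$ satisfy, for some $\varepsilon>0$,*
$$\sigma(y)\ge\langle c+\varepsilon-b,y\rangle\qquad\text{for all }y\in L^1_+.\tag{7}$$
*Then $c\in\mathcal O_w$ for every $w\in\mathcal W$, and the weights for which $c$ is regular form a dense $G_\delta$ subset of $\mathcal W$. For a dense set of weights $w$, there is a dual solution $\bar y$ with $\bar y/w$ bounded.*

**Proof.** By (5) and (7), $\psi_w(c+\varepsilon/2)\le-U(\varepsilon/2)\int w$, so $c\in\mathcal O_w$. Apply (6) in both directions and use the Lipschitz continuity of $\psi_w$ near $c$. This shows that $\psi_{w'}\to\psi_w$ uniformly on a neighborhood of $c$ as $w'\to w$. Hence $w\mapsto\kappa_w(c)$ is upper semicontinuous, and its zero set is a $G_\delta$. It remains to approximate a given $w\in\mathcal W$ by weights with both asserted properties.

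*Step 1: a problem with a higher solvency boundary.* Fix $r_0>0$ with $V(1,r_0)<\infty$. Let $0<\gamma<\varepsilon/4$ and $M=U'(2\gamma)$. By steepness, $M\to\infty$ as $\gamma\to0$, so we may assume that $M>2r_0$. Put
$$\hat V(r)=\sup_{g\ge2\gamma}\{U(g)-gr\}.$$
Then $\hat V\le V(1,\cdot)$ with equality on $[0,M]$, and $\hat V(r)=U(2\gamma)-2\gamma r$ for $r\ge M$. The function
$$G(y)=\sigma(y)+\int[(b-c)y+w\hat V(y/w)]$$
is convex and lower semicontinuous, and $\inf G\le-\psi_w(c)$. Taking $g=\varepsilon/2$ in the definition of $\hat V$ and using (7), we find for $y\ge0$ that
$$G(y)\ge\sigma(y)+\langle b-c-\tfrac\varepsilon2,y\rangle+U(\tfrac\varepsilon2)\int w\ \ge\ \tfrac\varepsilon2\int y+U(\tfrac\varepsilon2)\int w.\tag{8}$$
Apply Lemma 5 with tolerance $\gamma$ and $u=(M+1)w$. It gives a minimizer $\bar y$ of $G+\langle q,\cdot\rangle$, where $0\le q\le\gamma$ and $q=0$ outside $N=\{\bar y>Mw\}$. Since $G(\bar y)\le\gamma-\psi_w(c)$, inequality (8) bounds $\int\bar y$, and then $\sigma(\bar y)$, independently of $\gamma$.

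*Step 2: the new weight.* Put $g=2\gamma-q\in[\gamma,2\gamma]$ and
$$w'=\bar y/U'(g)\ \text{ on }N,\qquad w'=w\ \text{ outside }N.$$
Then $w'>0$ and $\bar y/w'\le M':=U'(\gamma)$. On $N$, both $w$ and $w'$ are at most $\bar y/M$, so $|w'-w|\le\bar y/M$ everywhere. Using $y=r_0\bar y/M$ in the definition of the norm, we get
$$\|w'-w\|_{\mathcal W}\le\frac1M\Big(r_0\sigma(\bar y)+\big(1+r_0+V(1,r_0)^+\big)\int\bar y\Big).$$
Thus $w'\in\mathcal W$, and $w'\to w$ as $\gamma\to0$.

*Step 3: $\bar y$ is a dual solution for the weight $w'$.* On $N$, the choice of $w'$ gives
$$V(w',\bar y)=w'U(g)-g\bar y,\qquad V(w',r)-V(w',\bar y)\ge-g(r-\bar y)\quad(r\geq 0).\tag{9}$$
In particular, $F_{w'}(\bar y)<\infty$. Let $f(r)=w\hat V(r/w)+qr$. Outside $N$, we have $f\le V(w',\cdot)$ with equality at $\bar y$. On $N$, the function $f$ is affine near $\bar y$ with slope $-g$.

Take $y\in\operatorname{dom}F_{w'}$ and $y_\theta=\bar y+\theta(y-\bar y)$ with $0<\theta\le1/2$. The minimality of $\bar y$ and convexity give
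$$0\le\sigma(y)-\sigma(\bar y)+\langle b-c,y-\bar y\rangle+\int_{\Xi\setminus N}[V(w',y)-V(w',\bar y)]+\int_N\frac{f(y_\theta)-f(\bar y)}\theta .$$
On $N$ we have $y_\theta/w\ge M/2>r_0$, and $\hat V$ is Lipschitz on $[M/2,\infty)$. The last integrand is thus bounded by a constant multiple of $|y-\bar y|$, and its integral tends to $-\int_Ng(y-\bar y)$ as $\theta\downarrow0$. By (9) and (5), $\bar y$ minimizes $F_{w'}-\langle c,\cdot\rangle$.

*Step 4: regularity.* Let $B$ be the function of Lemma 6 for $w'v$ and $\bar y$. For $r\ge M'$, put
$$B_0(r)=v^*(r)-v^*(M')-(v^*)'(M';r-M').$$
Since $\bar y/w'\le M'$, convexity gives $B(w'r)\ge w'B_0(r)$ for $r\ge M'$. By steepness, $B_0(M'+n)\ge1$ for some $n$. As in (4), it follows that $y\le(M'+n)w'+nB(y)$ almost everywhere, for every $y\in L^1$. Along a maximizing sequence, $\int B(y)\to0$ by Lemma 6. The sequence is therefore uniformly integrable. □

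Since $\psi_{aw}=a\psi_w$ for $a>0$, Theorem 9 remains true when $\mathcal W$ is restricted to weights with $\int w=1$.

## 4 Shadow prices

We return to the market of Section 2. Under (A1)–(A3), Theorem 1 gives $\varphi=\psi$, so $\mathcal O$ is the interior of $\operatorname{dom}\varphi$ among bounded liabilities.

**Theorem 10** *Assume (A1)–(A3).*

*(a) A dual solution and a shadow price exist for a dense set of liabilities in $\mathcal O$.*

*(b) If every $v_t$ is steep, they exist for generic $c\in\mathcal O$. If every $v_t$ is also differentiable in the interior of its domain, then $\varphi$ is Fréchet differentiable at generic $c\in\mathcal O$, and its derivative is the unique dual solution.*

*(c) Let $v$ be deterministic, steep and bounded below, with $b=\sup\operatorname{dom}v<\infty$. Let $c\in\mathcal M^\infty$ satisfy $c+\varepsilon-b\in\mathcal C$ for some $\varepsilon>0$. For generic strictly positive $w\in\mathcal M^1$, the problem with $v_t=w_tv$ has a dual solution and a shadow price.*

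*In the setting of Example 3, these statements hold with the conditions imposed on the terminal date only. Part (c) then holds for a generic probability measure equivalent to $P$, in the total variation distance.*

**Proof.** By (A3), $F(0)<\infty$, so Theorem 7 applies. In (c), the condition $c+\varepsilon-b\in\mathcal C$ gives (7), so Theorem 9 applies, and (A3) holds for every weight. In each case, Theorem 1 and Lemma 2 turn the dual solution into a shadow price. □

**Remark 11 (Unbounded costs)** Suppose that the $S_t$ are merely finite-valued. By the Borel–Cantelli lemma, there are constants $a_n>0$ for which
$$\rho_t=1+\sum_na_n\sup_{|x|\le n}|S_t(x)|$$
is almost surely finite. Replacing $S_t$, $c_t$ and $v_t$ by $S_t/\rho_t$, $c_t/\rho_t$ and $v_t(\rho_t\,\cdot)$ leaves (ALM) unchanged. It preserves (A2), (A3) and steepness, and it yields (A1). Thus Theorem 10(a), and Theorem 10(b) with all $v_t$ steep, hold for such costs when liabilities are measured in the norm $\|c/\rho\|_\infty$.

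The next theorem shows that the conditions on the disutility are exact. The "if" part of (c) is a standard compactness argument. The counterexample uses the mechanism of [1, 5, 21], in which the agent buys at the ask price while solvency is determined by the bid price.

**Theorem 12 (Classification)** *Let $v$ be a deterministic disutility that is bounded below and not constant on its domain. Consider all markets of Example 3 that have no portfolio constraints, have proportional costs given by bounded bid and ask prices, and satisfy (A2). With $v_T=v$, the set of liabilities in $\mathcal O$ that have a shadow price*

*(a) is dense in $\mathcal O$ in every such market;*

*(b) contains a dense $G_\delta$ subset of $\mathcal O$ in every such market if and only if $v$ is steep;*

*(c) equals $\mathcal O$ in every such market if and only if $v$ is finite on $\mathbb R$.*

**Proof.** Theorem 10 gives (a) and the sufficiency in (b). If $v$ is finite, then $v^*$ grows superlinearly. By (3), $Ev^*(y_n)$ is eventually bounded along a maximizing sequence, so the sequence is uniformly integrable. This gives the sufficiency in (c).

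For necessity, let $b=\sup\operatorname{dom}v<\infty$ and $U(g)=-v(b-g)$. The agent maximizes the expected utility of trading gains plus the endowment $e=b-c$. After rescaling the monetary unit and $U$, we may assume that the left derivative satisfies $U'\ge1$ on $(0,10]$.

Let $T=2$. A uniform variable $\zeta\in(0,1)$ is revealed at time 1. At time 2 the state is *low* with conditional probability $p(\zeta)\in(0,1/5]$, and *high* otherwise. There is one risky asset, with the following prices.

| | time 0 | time 1 | time 2, low | time 2, high |
|---|---|---|---|---|
| ask | 2 | 3 | 1 | 4 |
| bid | 2 | 1 | 1 | 4 |

Write $e_l(\zeta)$ and $e_h(\zeta)$ for the endowment in the two states. Buying $\alpha$ units at time 0 and $\beta(\zeta)$ units at time 1 gives the terminal wealth
$$g_l=e_l-\alpha-2\beta^+,\qquad g_h=e_h+2\alpha+\beta^+-3\beta^- .$$
Both trading gains are nonnegative only if $\alpha=\beta=0$, so (A2) holds. We consider the open ball $\|e-3/2\|_\infty<1$, whose elements are strictly feasible. Put $m=\operatorname{ess\,inf}e_l$.

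*Claim: there is no shadow price if*
$$e_l>m\quad\text{and}\quad p\,U'(e_l-m)\le1/5\quad\text{almost surely}.\tag{10}$$

Let $(\alpha,\beta)$ be optimal. Since $g_l\ge0$, we have $\alpha\le m\le5/2$ and $\beta^+\le(5/2-\alpha)/2$. Hence $g_h<10$. On $\{\beta\le0\}$, raising $\beta$ to zero does not lower the utility. At zero, the conditional expected utility has right derivative at least
$$-2pU'(e_l-\alpha)+(1-p)\ge-\tfrac25+\tfrac45>0.$$
Optimality thus forces $\beta>0$ almost surely.

A shadow price $s$ must agree with the table at times 0 and 2 and satisfy $1\le s_1\le3$. If $P(s_1<3)>0$, the same strategy earns an additional $(3-s_1)\beta$ at the prices $s$. If $s_1=3$ almost surely, one more unit bought at time 0 and sold at time 1 earns a sure profit. Since $g_h<10$, the expected utility increases strictly in both cases. This proves the claim.

Now take $e=1+\zeta$ and $p=1/(5U'(\zeta))$. Then (10) holds, which proves the necessity in (c).

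If $v$ is not steep, then $L=U'(0+)<\infty$, and we take $p=1/(5L)$. Condition (10) reduces to $P(e_l=m)=0$. Each set
$$\{e\mid P(e_l=\operatorname{ess\,inf}e_l)<1/n\}$$
is open. Indeed, any member has $P(e_l\le m+\eta)<1/n$ for some $\eta>0$, and then the set contains the ball of radius $\eta/2$ around it. The set is also dense, since one can lower $e_l$ slightly on a subset of $\{e_l=m\}$ of small positive probability. Hence a generic endowment in the ball $\|e-3/2\|_\infty<1$ has no shadow price. By Baire's theorem, this proves the necessity in (b). □

**Remark 13** Without steepness, dual solutions need not exist even for a dense set of beliefs. Keep $U$, $L$ and $p=1/(5L)$ from the proof above. Consider a one-period frictionless market in which the price moves from 2 to 1 in the low state and to 3 in the high state. Let $e=1+\zeta$, with $\zeta$ revealed at the terminal date.

Every feasible wealth lies in $(0,3)$. If $y$ is a dual solution for the density $w$, then Fenchel's inequality in the proof of Lemma 2 is an equality at the optimum, so $w\le y\le Lw$. But $\sigma(y)<\infty$ requires $E[y1_{\rm low}]=E[y1_{\rm high}]$. This is impossible when $\|w-1\|_1<1/(2L)$.

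We finish with continuous time. Let $(\mathcal F_t)_{t\in[0,T]}$ satisfy the usual conditions, with $\mathcal F_0$ trivial and $\mathcal F=\mathcal F_T$. There is a cash account. The ask prices $s$ of the risky assets are strictly positive, adapted, càdlàg and locally bounded. The bid prices are $(1-\lambda)s$, where $0\le\lambda<1$.

Let $\mathcal C$ be the set of claims dominated by the terminal liquidation value of a self-financing strategy that starts from zero and whose liquidation value stays above some constant. Let $\mathcal D$ be the cone of terminal values $Y_T$ of nonnegative martingales $Y$ for which some local martingale $Z$ satisfies $(1-\lambda)sY\le Z\le sY$ componentwise. We assume the superhedging theorem in the following form.

**(SH)** $\mathcal D$ has a strictly positive element, and a claim $k$ that is bounded below belongs to $\mathcal C$ if and only if $E[yk]\le0$ for all $y\in\mathcal D$.

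This holds for $\lambda=0$ when $s$ has an equivalent local martingale measure [10]. It holds for $\lambda>0$ and one risky asset when $\mathcal D$ has a strictly positive element at every positive cost level [22].

Let $U:(0,\infty)\to\mathbb R$ be strictly concave and differentiable, with $U(1)=0$, $U'(0)=\infty$ and $U'(\infty)=0$. Write $V(r)=\sup_{g>0}\{U(g)-gr\}$, and assume that for some constant $C$,
$$V(r/2)\le C(1+V(r)^+)\qquad\text{for all }r>0.\tag{11}$$
This holds when the asymptotic elasticity of $U$ is below one [16, Lemma 6.3], and in particular for logarithmic and power utilities.

We apply Section 3 with $v(d)=-U(1-d)$, $c=1-e$ and $\sigma$ the indicator function of $\mathcal D$. The space $\mathcal W$ is restricted to densities. It consists of those strictly positive densities $w$ for which $E[wV(y/w)^+]<\infty$ for some $y\in\mathcal D$. Let $\mathcal E=\{e\in L^\infty\mid\operatorname{ess\,inf}e>0\}$.

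**Theorem 14 (Continuous time)** *Under these assumptions, the following holds for every $w\in\mathcal W$ and generic $e\in\mathcal E$, and also for every $e\in\mathcal E$ and generic $w\in\mathcal W$.*

*The supremum of $E[wU(e+k)]$ over $k\in\mathcal C$ is attained at a terminal wealth $g=e+k$. The variable $wU'(g)$ is proportional to the density of a measure $Q\sim P$, and there is a local $Q$-martingale $\tilde s$ with $(1-\lambda)s\le\tilde s\le s$ that is a shadow price. That is, frictionless trading at $\tilde s$, with gains processes bounded below, gives the same optimum value.*

**Proof.** We first check that $\mathcal D$ is closed in $L^1$, so that $\sigma$ is lower semicontinuous. Let $(Y^n,Z^n)$ be as in the definition of $\mathcal D$, with $Y^n_T\to Y_T$ in $L^1$. Choose increasing stopping times $\tau_j$ with $P(\tau_j=T)\to1$ such that $s$ is bounded on $[0,\tau_j]$.

On $[0,\tau_j]$, each $Z^n$ is dominated by a fixed multiple of $Y^n$. It is thus a martingale there, and $(Z^n_{\tau_j})_n$ is uniformly integrable. Along a diagonal subsequence, $Z^n_{\tau_j}$ converges weakly for every $j$. The limits are consistent under conditioning and define a local martingale $Z$. The inequalities pass to the weak limit at each time $t\wedge\tau_j$, and they hold at all times by right-continuity. Hence $Y_T\in\mathcal D$.

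Condition (7) holds with $\varepsilon=\operatorname{ess\,inf}e$. By Theorems 7 and 9, in both generic situations the function
$$H(y)=E[ey+wV(y/w)]$$
has a minimizer $\bar y$ on $\mathcal D$. Put $g=-V'(\bar y/w)$, with $g=\infty$ on $\{\bar y=0\}$.

For $y\in\mathcal D$ we have $H(\bar y+\theta y)\ge H(\bar y)$. Letting $\theta\downarrow0$ in the difference quotient gives $E[yg]\le E[ye]$ by monotone convergence. A strictly positive $y$ shows that $g<\infty$ and $\bar y>0$. Thus $\bar y=wU'(g)$, and $g-e\in\mathcal C$ by (SH).

By (11), the convex function $a\mapsto H(a\bar y)$ is finite for $a\ge1/2$. We may therefore differentiate under the expectation at its minimizer $a=1$, which gives $E[\bar yg]=E[\bar ye]$. Consequently $E[wU(g)]=H(\bar y)$.

Let $(Y,Z)$ correspond to $\bar y$, and put $\tilde s=Z/Y$ and $dQ/dP=\bar y/E\bar y$. A stochastic integral with respect to $\tilde s$ that is bounded below is a $Q$-supermartingale. Its terminal value $k$ thus satisfies $E[\bar yk]\le0$, and Fenchel's inequality gives $E[wU(e+k)]\le H(\bar y)$.

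Since $\tilde s$ lies in the spread, every element of $\mathcal C$ is dominated by such a terminal value. Both optimum values therefore equal $H(\bar y)$, and $g$ is optimal. □

For $\lambda=0$, the theorem says that the dual optimizer is generically a multiple of the density of an equivalent local martingale measure. For $\lambda>0$, it says that a single càdlàg shadow price generically suffices, even when prices jump.

## 5 Conclusions

Under the hypotheses of Theorem 12, the existence of shadow prices across bid-ask markets is decided by the behavior of the utility at the solvency boundary. They always exist when there is no boundary. They exist generically when marginal utility is infinite at the boundary. Otherwise they exist densely, but may fail for a generic liability in an open set.

The positive results rest on a variational principle in $L^1$ that does not depend on the structure of the market. This is why they apply to nonlinear costs, portfolio constraints, several payment dates and continuous time alike.

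Two questions remain open. With several consumption dates, we have perturbed beliefs and discount factors together, and we do not know whether beliefs alone always suffice. We also do not know whether shadow prices exist for generic beliefs without any boundedness condition on prices.
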